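\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Rset}{{\mathbb{R}}}
\newcommand{\esp}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\var}{{\mathrm{var}}}
\newcommand{\cov}{{\mathrm{cov}}}
\newcommand{\rme}{{\mathrm{e}}}
\newcommand{\rmd}{{\mathrm{d}}}
\newcommand{\tv}{{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Rates for Detecting Drift in Balanced Transaction-Level Price Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small a growth rate can be detected in the pure-jump price model of Cao, Hurvich and Soulier. Buys and sells arrive according to two point processes whose counts over a period $n$ fluctuate at order $n^\gamma$, $1/2<\gamma<1$, and the average return has error of order $n^{\gamma-1}$. In general this rate cannot be improved. We show that it can be in stationary balanced models, where the two sides have equal intensities and equal shock variances. We assume finite fourth moments of the shocks, a nondegenerate scaling limit and no microstructure noise. The times and price changes of the trades are observed, but not their sides. An estimator that does not use $\gamma$ detects growth rates of order $n^{-1/2}$ when the price impact of a trade is fixed. Uniformly over bounded impacts, and over families that satisfy the assumptions uniformly, it detects growth rates of order $n^{-(5-4\gamma)/6}$ if $\gamma\le3/4$ and $n^{-1/(4\gamma)}$ if $\gamma\ge3/4$. Our main result is a matching lower bound. We construct such a family of Cox processes on which no test does better, up to a constant if $\gamma\ne3/4$ and up to a power of $\log n$ if $\gamma=3/4$.
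\end{abstract}

\section{Introduction}

A record of transactions contains much more than the first and last price. Yet those two prices are all that enters the average return, the usual estimator of a long-term growth rate. For Brownian motion with drift nothing is lost in this way. The question of this paper is whether the same holds when the price moves only at trades.

\citet{chs}, henceforth CHS, proposed a model in which buys and sells arrive according to two independent point processes and move the log price by shocks with different means. Long memory or heavy tails in the durations make the counts up to time $n$ fluctuate at order $n^\gamma$ with $\gamma>1/2$. CHS showed that the average return then has error of order $n^{\gamma-1}$, and they proposed a ratio statistic that works on this scale. The rate is arbitrarily slow for $\gamma$ near 1, which led them to warn that an equity premium may be very hard to detect. They did not give a lower bound.

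For Gaussian series with long memory, the sample mean has the best possible rate (\citealp{adenstedt}; \citealp{samarov}). The same simple argument shows that $n^{\gamma-1}$ cannot be improved over the whole CHS model. That argument, however, changes the intensity of buys relative to that of sells. It is natural to suppose that these agree in the long run, and in all the simulations of CHS the two sides have the same intensity and the same shock variance. We call such models \emph{balanced}.

We determine the optimal detection rate from tick data for stationary balanced models without microstructure noise, under the moment and nondegeneracy conditions of Section~\ref{sec:model}. In the worst case over the point processes and a bounded price impact, it is $n^{-\rho}$, where
\begin{equation}\label{eq:rho}
\rho=\begin{cases}(5-4\gamma)/6, & 1/2<\gamma\le 3/4,\\ 1/(4\gamma), & 3/4\le\gamma<1.\end{cases}
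\end{equation}
The bounds match up to constants, except for a logarithmic gap at $\gamma=3/4$. The exponent $\rho$ is always larger than $1-\gamma$ and than $1/4$, and always smaller than $1/2$. For the long memory duration model calibrated in CHS, $\gamma\approx0.85$, so that $1-\gamma\approx0.15$ while $\rho\approx0.29$.

The price changes form a two-component mixture with dependent hidden labels, and the closest earlier work concerns such mixtures. For independent labels, optimal rates were found by \citet{heinrich} and \citet{wu}. \citet{gassiat} showed that dependence between the labels identifies a translation mixture with unknown noise law, and obtained root-$n$ estimators under mixing conditions. \citet{abraham} found the minimax rates for two-state hidden Markov models close to independence. Their rate for the emission laws is the analogue of the term $\delta^{-2}n^{-1/2}$ that appears below for $\gamma\le3/4$. \citet{zhang} and \citet{karagulyan} used block averages to estimate the separation of a mixture with known center and Markov signs. Here the center is the unknown, and the signs need not be Markov or mixing. We are not aware of earlier results giving the exponent (\ref{eq:rho}). The threshold $3/4$ is the familiar one for square summability of correlations; see for example \citet{cheridito}.

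Section~\ref{sec:model} describes the model. Section~\ref{sec:inference} defines an estimator and gives its rate. Section~\ref{sec:lower} constructs the Cox processes and states the lower bounds, including the main result, Theorem~\ref{theo:lower}. Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:proofs} contains the proofs.

\section{A Balanced Model for Log Price}\label{sec:model}

We take the model of CHS without microstructure noise,
\begin{equation}\label{eq:model}
y(t)=\sum_{k=1}^{N_1(t)}(\mu_1+e_{1,k})+\sum_{k=1}^{N_2(t)}(\mu_2+e_{2,k}).
\end{equation}
Here $N_1$ and $N_2$ are independent, stationary, simple point processes with intensities $\lambda_1$ and $\lambda_2$. The shocks form two i.i.d.\ sequences with mean zero, independent of each other and of $(N_1,N_2)$. The growth rate is $\mu^*=\lambda_1\mu_1+\lambda_2\mu_2$. Put
\[
\theta=\frac{\mu_1+\mu_2}2,\qquad \delta=\frac{\mu_1-\mu_2}2,\qquad N=N_1+N_2,\qquad D=N_1-N_2 .
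\]
We call $\delta$ the \emph{impact}, and we choose labels and units so that $0\le\delta\le1$. The $k$th trade occurs at time $t_k$ and changes the log price by
\[
x_k=\theta+\delta s_k+e_k ,
\]
where $s_k=1$ for a buy and $s_k=-1$ for a sell. We observe the \emph{tick record} $\{(t_k,x_k):0<t_k\le n\}$. The signs $s_k$ are not observed.

Fix $\gamma\in(1/2,1)$. Let $\mathcal F$ be a family of laws for the point processes and the shocks. The parameters $\theta$ and $\delta$ vary separately from these laws.

\begin{assumption}\label{hypo:balance}
For each member of $\mathcal F$, $\lambda_1=\lambda_2=\lambda$ and $\var(e_{1,k})=\var(e_{2,k})=\sigma^2$. The quantities $\lambda$, $1/\lambda$ and $\esp[e_{i,k}^4]$ are bounded over $\mathcal F$.
\end{assumption}

\begin{assumption}\label{hypo:scaling}
Every sequence of members of $\mathcal F$ and of times $T\to\infty$ has a subsequence along which the finite dimensional distributions of $\{T^{-\gamma}(N_i(Tt)-\lambda Tt),t\ge0\}$ converge to those of processes $A_i$, $i=1,2$, and $A=A_1-A_2$ satisfies $\pr(A(1)=2A(1/2))=0$.
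\end{assumption}

For a single law, Assumption~\ref{hypo:scaling} follows from the scaling assumption of CHS together with the requirement that the denominator of their limiting ratio, for $\mu_1=-\mu_2$, be nonzero. That requirement holds if the $A_i$ are fractional Brownian motions or stable L\'evy processes, as in their examples.

We write $U_n=O_P(V_n)$ if for every $\epsilon>0$ there is a $C$ such that $\pr(|U_n|>CV_n)\le\epsilon$ for all large $n$, uniformly over $\mathcal F$, $\theta\in\Rset$ and $\delta\in[0,1]$. Arguing along subsequences, Assumption~\ref{hypo:scaling} gives, as $T\to\infty$,
\begin{equation}\label{eq:tight}
N_i(T)-\lambda T=O_P(T^\gamma),\qquad T^\gamma=O_P\big(|D(2T)-2D(T)|\big).
\end{equation}
Under Assumption~\ref{hypo:balance}, $\mu^*=2\lambda\theta$. Detecting a premium therefore means detecting that $\theta>0$.

\section{Statistical inference for the trend}\label{sec:inference}

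\subsection{An instrument}

The mean price change $\bar x(t)=y(t)/N(t)$, taken at $t=n$, estimates $\theta$ with an error of order $n^{-1/2}+\delta n^{\gamma-1}$. The second term comes from the imbalance $D(n)$. Since $s_k^2=1$, we also have
\begin{equation}\label{eq:iv}
x_k^2=2\theta x_k+(\delta^2+\sigma^2-\theta^2)+\varepsilon_k,\qquad \varepsilon_k=2\delta s_ke_k+e_k^2-\sigma^2 .
\end{equation}
The errors $\varepsilon_k$ are independent and centered given the point processes. Any predictor of $s_k$ built from other trades is thus an instrument for the slope $2\theta$. The persistence in order flow that spoils the mean supplies such a predictor. Estimating a slope from third moments goes back to \citet{geary}, and we split the sample as in \citet{angrist}.

\subsection{The estimator}

Group the trades into $J=\lfloor N(n)/3\rfloor$ consecutive triples, and date each triple by its last trade. Permute each triple independently and uniformly at random. This splits the price changes into three vectors $X^{(1)},X^{(2)},X^{(3)}\in\Rset^J$.

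For $L\in\{1,2,4,\dots\}$ with $L\le n$, call the intervals $((m-1)L,mL]$ cells. Let $\Pi_L$ be the orthogonal projection onto the vectors of $\Rset^J$ that are constant on each cell and sum to zero. With the convention $0/0=0$, define
\[
z_L=\frac{\Pi_LX^{(1)}}{\|\Pi_LX^{(1)}\|}.
\]
Let $z$ be the first $z_L$ that maximizes $\ip{z_L}{X^{(2)}}$, and put
\[
F=\ip{z}{X^{(3)}},\qquad \Delta_n=n^{-1/2}+|\bar x(n)-\bar x(n/2)| .
\]
The second term of $\Delta_n$ is the per-trade version of the denominator of the CHS ratio statistic. The estimator and its error scale are
\[
(\hat\theta_n,\hat s_n)=\begin{cases}\Big(\dfrac1{2F}\displaystyle\sum_{j=1}^J z_j\,(X^{(3)}_j)^2,\ \dfrac1F\Big)&\text{if }F\Delta_n>1,\\[2ex] (\bar x(n),\ \Delta_n)&\text{otherwise,}\end{cases}
\]
where $z_j$ is the $j$th coordinate of $z$. Finally, let $\hat\mu_n=\hat\theta_nN(n)/n$. None of these quantities uses $\gamma$, $\delta$ or $\mathcal F$. Define
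\begin{equation}\label{eq:rate}
\beta=\min\Big\{2,\frac1{2\gamma-1}\Big\},\qquad R_n(\delta)=n^{-1/2}+\min\{\delta n^{\gamma-1},\ \delta^{-\beta}n^{-1/2}\}.
\end{equation}

\begin{theorem}\label{theo:upper}
Under Assumptions~\ref{hypo:balance} and~\ref{hypo:scaling},
\[
\hat\theta_n-\theta=O_P(\hat s_n),\qquad \hat s_n=O_P(R_n(\delta)),\qquad \hat\mu_n-\mu^*=O_P\big(R_n(\delta)+|\mu^*|n^{\gamma-1}\big).
\]
\end{theorem}

It follows that for each $\alpha>0$ there are constants $q$ and $C$, depending on $\alpha$ and $\mathcal F$, with the following property. For large $n$, the test that rejects $\mu^*\le0$ when $\hat\theta_n>q\hat s_n$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\mu^*\ge CR_n(\delta)$.

For fixed $\delta$, $R_n(\delta)$ is of order $n^{-1/2}$. The two terms in the minimum in (\ref{eq:rate}) agree at
\[
\delta_n=n^{-(\gamma-1/2)/(1+\beta)},
\]
where both equal $n^{-\rho}$. Hence $n^{-\rho}\le\max_\delta R_n(\delta)\le2n^{-\rho}$.

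\section{Lower bounds}\label{sec:lower}

\subsection{A family of Cox processes}

A lower bound must account for the trade times as well as the price changes. For instance, if bursts of activity were known to be buys or sells with equal probability, the mean price change during bursts would reveal $\theta$. We therefore construct processes in which variability can be moved from one side to the other while the intensities stay fixed and the law of the pooled trade times hardly changes.

On the set of intervals $I=(s,s+\ell]$ with $\ell\ge1$, consider the measure $\nu(\rmd I)=\ell^{2\gamma-4}\,\rmd s\,\rmd\ell$. For $b\ge1$ let
\[
\varphi_b(t)=\nu\{I:\ 0,t\in I,\ |I|>b\}=\int_b^\infty(\ell-|t|)_+\,\ell^{2\gamma-4}\,\rmd\ell,\qquad \varphi=\varphi_1 .
\]
Then $\varphi_b(t)\le C(b+|t|)^{2\gamma-2}$, and $\varphi_b(t)=c_\gamma|t|^{2\gamma-2}$ for $|t|\ge b$, with $c_\gamma>0$. Let $\kappa=1/2$ if $\gamma<3/4$ and $\kappa=3(1-\gamma)/2$ otherwise. In both cases $\kappa\le1/2$ and $1-\gamma<\kappa<2-2\gamma$. Put
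\[
a_I(t)=|I|^{-\kappa}1_I(t),\qquad m_b=1+\int_1^b\ell^{2\gamma-3+\kappa}\,\rmd\ell,\qquad \lambda=m_\infty+2<\infty .
\]

Given $b\ge1$ and $p\in[1/4,3/4]$, take two independent objects. The first is a Poisson process of intervals of length at most $b$, called \emph{bursts}, with mean measure $p|I|^{2\kappa}\nu(\rmd I)$. Bursts play the role of the split orders in \citet{lillo}. The second is a Gaussian white noise $W$ with control measure $\nu$. It defines the stationary Gaussian process
\[
Z(t)=W\{I:\ t\in I,\ |I|>b\},
\]
with covariance $\varphi_b$. Write $[x]=\max\{-1,\min\{x,1\}\}$, and define a fast and a slow intensity,
\begin{equation}\label{eq:intensity}
\xi^{\rm f}(t)=p+\sum_{\text{bursts }I}a_I(t),\qquad \xi^{\rm s}(t)=\lambda-pm_b+[\sqrt p\,Z(t)].
\end{equation}
Both are positive. Since $\esp[\xi^{\rm f}(t)]=pm_b$, their sum has mean $\lambda$ for all $p$ and $b$.

Let $\mathcal C_\gamma$ be the family in which the shocks are standard normal and $N_1,N_2$ are independent Cox processes with intensities of the form $\xi^{\rm f}+\xi^{\rm s}$. The two sides have the same $b$, and parameters $p_1,p_2$ with $p_1+p_2=1$.

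\begin{proposition}\label{prop:family}
The family $\mathcal C_\gamma$ satisfies Assumptions~\ref{hypo:balance} and~\ref{hypo:scaling}. All the limits $A_i$ are nonzero multiples of fractional Brownian motion with index $\gamma$. For a fixed member no subsequence is needed, so every member satisfies the scaling assumption of CHS.
\end{proposition}

\subsection{Unrestricted intensities}

We first record the easy bound.

\begin{proposition}\label{prop:unbalanced}
For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$, some member of $\mathcal C_\gamma$ has the following property. Replacing $\lambda$ by $\lambda+cn^{\gamma-1}$ in (\ref{eq:intensity}), on one side or on both, changes the law of $(N_1,N_2)$ on $(0,n]$ by at most $\epsilon$ in total variation.
\end{proposition}

With $\mu_1=-\mu_2=1$, a change on the buy side moves $\mu^*$ from $0$ to $cn^{\gamma-1}$. Without balance, the rate of CHS is therefore optimal even if the signs are observed. A change on both sides shows that, when $\lambda$ is unknown, the relative error $n^{\gamma-1}$ in Theorem~\ref{theo:upper} cannot be removed.

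\subsection{Equal intensities}

Let $\tau_n=1$ if $\gamma\ne3/4$ and $\tau_n=(\log n)^4$ if $\gamma=3/4$.

\begin{theorem}\label{theo:lower}
Let $\gamma\in(1/2,1)$, $\omega>0$ and $\epsilon>0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $0\le\delta\le n^{-\omega}$, there exist two models (\ref{eq:model}) with the following properties.
\begin{enumerate}[(i)]
\item Both have laws in $\mathcal C_\gamma$ and impacts in $[\delta,2\delta]$.
\item The first has $\mu^*=0$ and the second has $\mu^*\ge cR_n(\delta)/\tau_n$.
\item The laws of their tick records on $(0,n]$ differ by at most $\epsilon$ in total variation.
\end{enumerate}
\end{theorem}

Taking $\delta=\delta_n$ gives the negative half of the next statement. The positive half follows from Theorem~\ref{theo:upper}, by rejecting when $\hat\mu_n>h_n/2$.

\begin{corollary}\label{cor:minimax}
Let $\mathcal F$ contain $\mathcal C_\gamma$ and satisfy Assumptions~\ref{hypo:balance} and~\ref{hypo:scaling}. Consider testing $\mu^*=0$ against $\mu^*\ge h_n$ from the tick record, with the law in $\mathcal F$ and $\delta\in[0,1]$ unknown. The smallest possible sum of the two maximal error probabilities tends to $0$ if $h_nn^\rho\to\infty$, and tends to $1$ if $h_nn^\rho\tau_n\to0$.
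\end{corollary}

\section{Discussion: Order Flow and the Equity Premium}\label{sec:discussion}

The two regimes have a simple informal explanation. In a cell of length $L$, the ratio of order flow variance to shock variance is about $\delta^2L^{2\gamma-1}$. While this ratio is below 1, the instrument $z_L$ estimates $\theta$ with an error of about $n^{-1/2}\delta^{-2}L^{3/2-2\gamma}$. For $\gamma<3/4$ short cells are best. For $\gamma>3/4$ it pays to lengthen the cells until the ratio reaches 1. The hardest models have an intermediate impact, large enough to distort the average return but too small to yield a strong instrument.

The upper bound uses tick data, exact balance and the absence of microstructure noise. It does not apply to the daily returns analyzed by CHS, and the critical value $q$ is not universal. The lower bound is a minimax statement. Its two models depend on $n$, and in the second the two sides have slightly different laws. We do not claim that $n^{-\rho}$ is optimal when the law of the point processes is known, or is known to be the same on both sides. The exact logarithmic factor at $\gamma=3/4$ is also left open.

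\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ may change from line to line.

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
Given the point processes and the permutations, the shocks are independent and centered, with common variance and bounded fourth moments.

\emph{Step 1: the error is $O_P(\hat s_n)$.} By (\ref{eq:tight}), for $t\in\{n/2,n\}$,
\[
\bar x(t)-\theta=\delta\Big\{\frac{D(t)}{2\lambda t}+O_P(n^{2\gamma-2})\Big\}+O_P(n^{-1/2}).
\]
So $\bar x(n)-\theta$ and $\Delta_n$ are both $O_P(n^{-1/2}+\delta n^{\gamma-1})$. Subtracting the two expansions and using the second part of (\ref{eq:tight}) gives $\delta n^{\gamma-1}=O_P(\Delta_n)$. Hence $\bar x(n)-\theta=O_P(\Delta_n)$.

The vector $z$ sums to zero. By (\ref{eq:iv}), on $\{F\Delta_n>1\}$ we have $\hat\theta_n-\theta=\ip{z}{\varepsilon^{(3)}}/(2F)$, where $\varepsilon^{(3)}$ collects the errors belonging to $X^{(3)}$. The numerator has a bounded second moment, because $\|z\|\le1$ and $z$ does not involve the shocks in $X^{(3)}$. This proves the first claim.

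Since $\hat s_n\le\Delta_n$, the second claim holds for $\delta\le\delta_n$. For $\delta>\delta_n$ it suffices to show that $F\ge c\,n^{1/2}\delta^\beta$ with high probability. By this we mean with probability at least $1-\epsilon$ for large $n$, where $\epsilon$ is arbitrary and the constants may depend on it. Note that in this range $n^{1/2}\delta^\beta\ge n^\rho\ge n^{1/4}$.

\emph{Step 2: the signs vary between cells.} Let $S^{(1)},S^{(2)},S^{(3)}$ be the sign vectors of the three subsamples, and let $\bar S$ be their average, which depends only on the point processes. Fix $L\le n/2$. Put $d=n/L$, which bounds the rank of $\Pi_L$, and $V=\|\Pi_L\bar S\|^2$.

Consider adjacent cells $I',I''\subset(0,n]$ containing $j'$ and $j''$ triples. We have $|3j'-N(I')|\le2$, and three times the sum of $\bar S$ over $I'$ differs from $D(I')$ by at most 4. The same holds for $I''$. If $j',j''>0$, the vector $v=1_{I'}/j'-1_{I''}/j''$ lies in the range of $\Pi_L$. By stationarity and (\ref{eq:tight}), as $L\to\infty$,
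\[
\ip{v}{\bar S}=\frac{D(I')-D(I'')}{2\lambda L}+O_P(L^{2\gamma-2}),\qquad \|v\|^2=O_P(1/L).
\]
Hence there is a power of two $L_0$ such that, for $L\ge L_0$, the inequality $\ip{v}{\bar S}^2/\|v\|^2\ge cL^{2\gamma-1}$ holds with probability at least $1-\epsilon$. There are $\lfloor d/2\rfloor$ disjoint pairs of cells, and their vectors $v$ are orthogonal. By Markov's inequality, at least half of the pairs satisfy the inequality with probability at least $1-2\epsilon$. Thus, with high probability,
\begin{equation}\label{eq:energy}
V\ge c\,dL^{2\gamma-1}.
\end{equation}

\emph{Step 3: strength of $z_L$.} Given the point processes, $S^{(a)}-\bar S$ has independent centered coordinates with variance at most 1. So $\esp\|\Pi_L(S^{(a)}-\bar S)\|^2\le d$. After increasing $L_0$, (\ref{eq:energy}) shows that with high probability $\|\Pi_L(S^{(a)}-\bar S)\|\le\sqrt V/5$ for $a=1,2$. In that case
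\[
\ip{\Pi_LS^{(1)}}{\Pi_LS^{(2)}}\ge V/2,\qquad \|\Pi_LS^{(a)}\|\le2\sqrt V .
\]
Now $\Pi_LX^{(a)}=\delta\Pi_LS^{(a)}+\Pi_Le^{(a)}$, where $e^{(a)}$ is the vector of shocks. Put $Y=\delta^2V$. Conditional second moment bounds for the terms that contain shocks give, with high probability,
\[
\ip{\Pi_LX^{(1)}}{X^{(2)}}\ge Y/2-C\sqrt{Y+d},\qquad \|\Pi_LX^{(1)}\|\le C\sqrt{Y+d}.
\]
The function $Y/\sqrt{Y+d}$ increases with $Y$, so by (\ref{eq:energy})
\[
Y/\sqrt{Y+d}\ge c\,(n/L)^{1/2}\min\{1,\delta^2L^{2\gamma-1}\}.
\]
If $\gamma\le3/4$, take $L=L_0$. If $\gamma>3/4$, take the smallest power of two with $L\ge\max\{L_0,\delta^{-2\beta}\}$. In both cases $L\le n/2$ for large $n$, and the right-hand side is at least $c\,n^{1/2}\delta^\beta$, which tends to infinity. Therefore $\ip{z_L}{X^{(2)}}\ge c\,n^{1/2}\delta^\beta$ with high probability. The same then holds for $\ip{z}{X^{(2)}}$.

\emph{Step 4: the choice of $L$.} Condition on the point processes, on the trades assigned to $X^{(1)}$, and on their shocks. Then every $z_L$ is fixed, and $X^{(2)}-X^{(3)}$ has independent centered coordinates with bounded variance. Hence
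\[
\esp\max_L\ip{z_L}{X^{(2)}-X^{(3)}}^2\le C\log n .
\]
So $F\ge\ip{z}{X^{(2)}}-O_P(\sqrt{\log n})$, which proves the second claim. The third follows from (\ref{eq:tight}) and the identity $\hat\mu_n-\mu^*=(\hat\theta_n-\theta)N(n)/n+\theta\{N(n)/n-2\lambda\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Assumption~\ref{hypo:balance} is clear. Consider one side and a sequence $(p,b,T)$ with $T\to\infty$. The count up to time $T$ differs from its integrated intensity by a centered term with variance $\lambda T=o(T^{2\gamma})$. It therefore suffices to study the integrated intensity.

Let $G=\sqrt p\,Z$ and $\varsigma=\pr(|G(0)|\le1)$, which is bounded away from zero. The Hermite expansion of the odd function $[\cdot]$ gives $[G]=\varsigma G+U$, where $U$ has Hermite rank at least 3. Moreover
\[
\var\,U(0)\le\esp([G(0)]-G(0))^2\le\esp G(0)^6\le15\varphi_b(0)^3 .
\]
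Hence $|\cov(U(0),U(t))|\le15\varphi(t)^3$, and $\int_0^TU$ has variance $o(T^{2\gamma})$ uniformly in $p$ and $b$.

The integral of $\xi^{\rm f}$ over $(0,T]$ is a constant plus a Poisson sum. Its variance is $O(T^{2\gamma})$ and its terms are at most $T^{1-\kappa}=o(T^\gamma)$. After normalization by $T^\gamma$, all its joint cumulants of order at least 3 therefore tend to zero.

It remains to consider the covariance function of $\xi^{\rm f}+\varsigma G$, which is
\[
p\varsigma^2\varphi+p(1-\varsigma^2)(\varphi-\varphi_b).
\]
Pass to a subsequence on which $p$ and $\varsigma$ converge, and $b$ is bounded or tends to infinity. In the first case $\varphi-\varphi_b$ has bounded support, and in the second $\varsigma\to1$. Either way the second term contributes $o(T^{2\gamma})$. Since $\varphi(t)=c_\gamma|t|^{2\gamma-2}$ for $|t|\ge1$, the first term gives a nonzero multiple of fractional Brownian motion. The two sides are independent, so $A(1)-2A(1/2)$ is a nondegenerate normal variable.
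\end{proof}

From now on we take
\[
b=(\log n)^{1/(1-\gamma)},\qquad\text{so that}\qquad b^{2\gamma-2}=(\log n)^{-2},\quad b\ge(\log n)^2 .
\]

\begin{lemma}\label{lem:gauss}
For large $n$ the following hold.
\begin{enumerate}[(i)]
\item For any Borel set $\mathcal I$ of intervals longer than $b$, the process $Z_{\mathcal I}(t)=W\{I\in\mathcal I:t\in I\}$ has a continuous version, and $\pr(\sup_{[0,n]}|Z_{\mathcal I}|>1/2)\le Cn\rme^{-c(\log n)^2}$.
\item For $x\in\Rset$, the laws of $Z$ and $Z+x$ on $[0,n]$ differ by at most $C|x|n^{1-\gamma}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gaussian process $(\log n)Z_{\mathcal I}$ has variance at most $C$, and its increments have variance at most $C|t-s|$. By Dudley's bound it is continuous, with bounded expected supremum on each unit interval. Gaussian concentration and a union bound give (i). For (ii), the intervals containing $[0,n]$ contribute a term that is constant on $[0,n]$ and independent of the rest of $Z$. It is normal with variance $c_\gamma n^{2\gamma-2}$, and it is enough to shift this term.
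\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbalanced}]
Take $p_1=p_2=1/2$. By Lemma~\ref{lem:gauss}(i), with probability tending to 1 the slow intensity equals $(\lambda-pm_b+\sqrt p\,Z)_+$ on $[0,n]$, for either value of $\lambda$. In this expression, adding $cn^{\gamma-1}$ to $\lambda$ is the same as adding $\sqrt2\,cn^{\gamma-1}$ to $Z$. Apply Lemma~\ref{lem:gauss}(ii).
\end{proof}

The next lemma compares Gaussian mixtures through their moments, as in \citet{wu} and \citet{doss}. We need a constant that depends neither on the dimension nor on the size of the support. We obtain it from two classical facts about the standard Gaussian measure on $\Rset^K$.
\begin{itemize}
\item If $f$ is convex, then $t\mapsto\Phi^{-1}(\pr(f\le t))$ is concave, where $\Phi$ is the normal distribution function \citep{ehrhard}. We use this to bound a lower tail, following \citet{paouris}.
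\item The Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ \citep{nelson}.
\end{itemize}

\begin{lemma}\label{lem:chi}
For $u\in\{0,h\}$, let $\pi_u$ be a compactly supported law on $\Rset^K$ with $j$th moment tensor $\mathbf M_j(u)$. Let $G_u$ be its convolution with the standard Gaussian law. Put $\Psi(u,u')=\esp\,\rme^{3\ip{\zeta}{\zeta'}}$, where $\zeta\sim\pi_u$ and $\zeta'\sim\pi_{u'}$ are independent. If $\Psi(0,0)\le5/4$, then, with an absolute constant $C$,
\[
\chi^2(G_h\|G_0)\le C\{\Psi(h,h)-2\Psi(0,h)+\Psi(0,0)\}=C\sum_{j\ge1}\frac{3^j}{j!}\|\mathbf M_j(h)-\mathbf M_j(0)\|^2 .
\]
\end{lemma}

\begin{proof}
The equality follows by expanding the exponential. With respect to the standard Gaussian law, $G_u$ has density $f_u(x)=\esp\exp(\ip{\zeta}{x}-\|\zeta\|^2/2)$. The $L^2$ inner product of $f_u$ and $f_{u'}$ is $\esp\,\rme^{\ip{\zeta}{\zeta'}}$. Thus
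\[
\var(f_0)=\sum_{j\ge1}\|\mathbf M_j(0)\|^2/j!\le(\Psi(0,0)-1)/3\le1/12 .
\]
It follows that $\pr(f_0\le1/2)\le1/3$ and $\pr(f_0\le2)\ge1/2$. Since $\log f_0$ is convex, Ehrhard's concavity gives $\pr(\log f_0\le-t)\le\Phi(-ct)$ for $t\ge\log2$. Hence $\|1/f_0\|_2\le C$, and by the Cauchy--Schwarz inequality $\chi^2(G_h\|G_0)\le C\|f_h-f_0\|_4^2$.

Let $\tilde f_u$ be the density obtained when $\zeta$ is replaced by $\sqrt3\,\zeta$. The Ornstein--Uhlenbeck operator above maps $\tilde f_u$ to $f_u$. So $\|f_h-f_0\|_4^2\le\|\tilde f_h-\tilde f_0\|_2^2$, which is the expression in braces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Suppose first that $\delta n^{\gamma-1}\le n^{-1/2}$, so that $R_n(\delta)\le2n^{-1/2}$. Fix any member of $\mathcal C_\gamma$, and compare $\theta=0$ with $\theta=cn^{-1/2}$. Even if the signs are observed, the Kullback--Leibler divergence is $\lambda c^2$. Pinsker's inequality gives the result. From now on $n^{1/2-\gamma}\le\delta\le n^{-\omega}$. All $o(1)$ terms are uniform over this range.

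\emph{Step 1: the two models.} Let $0<h\le\delta n^{\gamma-1}$. For $0\le u\le h$ put
\[
\mu_1=u+\sqrt{\delta^2+u^2},\qquad \mu_2=u-\sqrt{\delta^2+u^2},\qquad p_1=\frac{-\mu_2}{\mu_1-\mu_2},\qquad p_2=1-p_1 .
\]
For large $n$ this defines a model with law in $\mathcal C_\gamma$, impact in $[\delta,2\delta]$ and growth rate $2\lambda u$. Let $P_u$ be the law of its tick record. We will prove that
\begin{equation}\label{eq:goal}
\tv(P_0,P_h)\le Ch\delta^{-1}n^{1-\gamma}+C\tau_nh\delta^\beta n^{1/2}+o(1).
\end{equation}
The theorem follows on taking $h=c\min\{\delta n^{\gamma-1},\delta^{-\beta}n^{-1/2}\}/\tau_n$ with $c$ small.

The numbers $\mu_1,\mu_2$ are the roots of $\mu^2=2u\mu+\delta^2$, and
\begin{equation}\label{eq:match}
p_1\mu_1+p_2\mu_2=0,\qquad p_1\mu_1^2+p_2\mu_2^2=\delta^2,\qquad p_1\mu_1^3+p_2\mu_2^3=2u\delta^2 .
\end{equation}
For $|w|\le\delta/2$, let $Q_{u,w}$ be the law on $\{\mu_1,\mu_2\}$ with mean $w$. It gives mass $\frac12+(w-u)/(2\sqrt{\delta^2+u^2})$ to $\mu_1$, and its second moment is $\delta^2+2uw$. In particular $Q_{u,0}$ has masses $p_1,p_2$. For $|r|\le\delta/4$, the $j$th moment $M_j$ of $Q_{u,w}$ about $r$ satisfies
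\begin{equation}\label{eq:moments}
|M_j|\le(3\delta)^j,\qquad |\partial_uM_j|\le Cj(3\delta)^{j-1}.
\end{equation}

Revealing extra variables can only increase total variation. We realize each $N_i$ as the superposition of Cox processes driven by $\xi_i^{\rm f}$ and $\xi_i^{\rm s}$, and reveal whether each trade is fast or slow. The fast and slow records are independent, so we may treat them separately and add the bounds.

In each case we will reveal further variables whose law does not depend on $u$, and given which the price changes split into independent groups. Let $E$ be an event determined by the revealed variables. By Pinsker's inequality, additivity of the Kullback--Leibler divergence and its domination by $\chi^2$,
\begin{equation}\label{eq:groups}
\tv\le\pr(E^c)+\Big(\esp\Big[1_E\sum_{\text{groups}}\chi^2\Big]\Big)^{1/2},
\end{equation}
where $\chi^2$ compares the conditional laws of a group for $u=h$ and $u=0$.

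\emph{Step 2: the fast trades.} The pooled bursts form a Poisson process with mean measure $|I|^{2\kappa}\nu(\rmd I)$ on $\{|I|\le b\}$. A fast trade is either a child of a burst, or a point of an independent Poisson process of rate $p_1+p_2=1$. The law of this structure does not depend on $u$. Each burst, and each trade without a parent, independently receives a mean with law $Q_{u,0}$. Children inherit the mean of their parent.

Cut time into blocks at the multiples of $b^4$. The children of each burst that contains a cut point form one group. The remaining fast trades of each block form another group. Reveal the pooled bursts, the trade times, the groups, and the parents of the groups of the first kind. Different groups are then independent.

The number $K$ of fast trades in a block has mean at most $Cb^4$. Since $\int a_I\le b$, the exponential formula for Poisson processes gives $\log\esp\,\rme^{K/b}\le C\esp[K]/b\le Cb^3$. Thus $\pr(K>b^5)\le\exp(Cb^3-b^4)$. Let $E$ be the event that all groups have at most $2b^5$ trades. Then $\pr(E^c)=o(1)$.

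Consider a group of $K\le2b^5$ trades, and let $\zeta$ be its vector of means. Write $k\sim l$ if $k=l$ or if trades $k$ and $l$ have the same parent. The conditional law of this relation does not depend on $u$. By (\ref{eq:match}), neither do $\mathbf M_1$ and $\mathbf M_2$, and $\mathbf M_3$ has entries $2u\delta^2\,\pr(k\sim l\sim m)$. For $j\ge4$, (\ref{eq:moments}) shows that each entry of $\mathbf M_j$ has derivative at most $Cj(3\delta)^{j-1}$ in absolute value.

Since $b^{15}\delta^2\to0$, the terms with $j\ge4$ in Lemma~\ref{lem:chi} sum to at most $Ch^2K^4\delta^6\le Ch^2\delta^4K$. Also $\Psi(0,0)\le\rme^{3K\delta^2}\le5/4$. Therefore
\[
\chi^2\le Ch^2\delta^4\,\Sigma,\qquad \Sigma=\sum_{k,l,m}\pr(k\sim l\sim m)^2\ \ge K,
\]
where the probabilities are conditional on the revealed variables.

For a group of the first kind, $\Sigma=K^3$, and $K$ is Poisson with mean at most $b$. The expected number of bursts containing a given point is at most $b$. These groups thus contribute at most $Cb^4$ per cut point to the expected sum of the $\Sigma$, and $Cn$ in all.

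For a group of the second kind, let $\Xi=1+\sum_Ia_I\ge1$, where the sum is over the bursts inside the block. Given the bursts, the trade times are Poisson with intensity $\Xi$. A trade at time $t$ has parent $I$ with probability $a_I(t)/\Xi(t)$, independently of the other trades. Separating the terms of $\Sigma$ with one, two and three distinct indices, and using $\Xi\ge1$, we get
\[
\esp[\Sigma\mid\text{bursts}]\le\int\Xi+3\sum_{I,J}\ip{a_I}{a_J}^2+\sum_{I,J}\ip{a_I}{a_J}^3 ,
\]
with inner products in $L^2(\Rset)$. The first term has mean at most $Cb^4$. Treating $I\ne J$ and $I=J$ separately,
\[
\esp\sum_{I,J}\ip{a_I}{a_J}^2\le2b^4\int_0^b\varphi(t)^2\,\rmd t+b^4\int_1^b\ell^{2\gamma-2-2\kappa}\,\rmd\ell .
\]
If $\gamma<3/4$, then $\kappa=1/2$, both integrals are bounded, and $\ip{a_I}{a_J}\le1$. So $\esp[\Sigma]\le Cb^4$. If $\gamma\ge3/4$, both integrals are $O(b)$ and $\ip{a_I}{a_J}\le b$. So $\esp[\Sigma]\le Cb^6$.

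By (\ref{eq:groups}), the fast records differ by at most $Ch\delta^2n^{1/2}+o(1)$ if $\gamma<3/4$, and by at most $Cbh\delta^2n^{1/2}+o(1)$ otherwise. If $\gamma=3/4$, then $b=\tau_n$. If $\gamma>3/4$, then $\beta<2$, and $b\delta^2\le\delta^\beta$ for large $n$. In all cases this is within (\ref{eq:goal}).

\emph{Step 3: a rotation of the slow intensities.} Let $Z_1,Z_2$ be the Gaussian processes of the two sides, and put
\[
Z_+=\sqrt{p_1}\,Z_1+\sqrt{p_2}\,Z_2,\qquad Z_-=\delta^{-1}(\mu_1\sqrt{p_1}\,Z_1+\mu_2\sqrt{p_2}\,Z_2).
\]
By (\ref{eq:match}) this transformation is orthogonal. So $Z_+$ and $Z_-$ are independent copies of $Z$ for every $u$. Let $\Lambda=2\lambda-m_b+[Z_+]$, so that $4\le\Lambda\le C$. By Lemma~\ref{lem:gauss}(i), with probability $1-o(1)$ we have on $[0,n]$
\[
\xi_1^{\rm s}+\xi_2^{\rm s}=\Lambda,\qquad \mu_1\xi_1^{\rm s}+\mu_2\xi_2^{\rm s}=\delta\,(Z_-+2\lambda u/\delta).
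\]
Up to $o(1)$ in total variation, the slow record is therefore generated as follows. The times $t_k$ are Poisson with intensity $\Lambda$. The price changes are $\zeta_k+e_k$, with conditionally independent $\zeta_k\sim Q_{u,w_k}$, where
\[
w_k=\delta\,\{Z_-(t_k)+2\lambda u/\delta\}/\Lambda(t_k),
\]
truncated to $[-\delta/2,\delta/2]$ if necessary. By Lemma~\ref{lem:gauss}(ii), we may delete the shift $2\lambda u/\delta$ at a cost of $Ch\delta^{-1}n^{1-\gamma}$. This is the first term of (\ref{eq:goal}). After the deletion, $u$ enters only through the first index of $Q_{u,w}$.

\emph{Step 4: blocks of slow trades.} Cut time into blocks of length
\[
L=c_0\delta^{-2\beta}\quad(\gamma\ne3/4),\qquad L=c_0\delta^{-4}/\log n\quad(\gamma=3/4),
\]
where $c_0\le1$ is a small constant. For large $n$, $L\ge b$. Using the white noise representation, write $Z_-=Z^{\rm in}+Z^{\rm out}$. Here $Z^{\rm out}$ comes from the intervals that contain a cut point, and $Z^{\rm in}$ from the others. The restrictions of $Z^{\rm in}$ to different blocks are independent of each other and of $Z^{\rm out}$. Reveal $Z_+$, $Z^{\rm out}$ and the trade times.

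In a block with $K$ trades, define vectors $r,g,v\in\Rset^K$ by
\[
r_k=\frac{\delta\,[Z^{\rm out}(t_k)]}{\Lambda(t_k)},\qquad g_k=\frac{\delta\,Z^{\rm in}(t_k)}{\Lambda(t_k)},\qquad v=g\,1\{\max_k|g_k|\le\delta/4\}.
\]
By Lemma~\ref{lem:gauss}(i), we may take $w=r+v$ in every block at a total cost of $o(1)$. Given the revealed variables, the blocks are independent, $r$ is known, and $g$ is centered Gaussian. Its covariance matrix satisfies
\[
0\le\Gamma_{kl}\le C\delta^2(b+|t_k-t_l|)^{2\gamma-2}.
\]

Let $E$ be the event that every subinterval of $(0,n]$ of length $b$ contains at most $Cb$ slow trades. Since $\Lambda$ is bounded and $b\ge(\log n)^2$, we have $\pr(E^c)=o(1)$ for a suitable $C$. On $E$, with $\|\Gamma\|$ the Hilbert--Schmidt norm,
\begin{equation}\label{eq:small}
K\delta^4+\|\Gamma\|^2\le C\delta^4L\int_0^L(1+t)^{4\gamma-4}\,\rmd t\le\eta .
\end{equation}
The middle expression is of order $\delta^4L$, $\delta^4L\log L$ or $\delta^4L^{4\gamma-2}$ according as $\gamma$ is below, at or above $3/4$. So $\eta\le1$ can be made as small as we wish by the choice of $c_0$.

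For $t$ in the block $(s,s+L]$ we have $\var\,Z^{\rm out}(t)\le\varphi(t-s)+\varphi(s+L-t)$. The trade times are independent of $Z^{\rm out}$, and $\beta(2\gamma-1)\le1$. Hence
\begin{equation}\label{eq:r}
\esp\|r\|^2\le C\delta^2L^{2\gamma-1}\le C .
\end{equation}

\emph{Step 5: the information in one block.} We show that on $E$ each block satisfies
\begin{equation}\label{eq:block}
\chi^2\le Ch^2(1+\|r\|^2).
\end{equation}
All expectations in this step are conditional on the revealed variables. Subtract $r$ from the observations, and apply Lemma~\ref{lem:chi} to $\zeta-r$. Let $(g',v')$ be an independent copy of $(g,v)$, and let $w'=r+v'$. For $u,u'\in[0,h]$,
\[
\Psi(u,u')=\esp\prod_{k=1}^K\Psi_k,\qquad \Psi_k=\sum_{j\ge0}\frac{3^j}{j!}M_{jk}M'_{jk},
\]
where $M_{jk}$ and $M'_{jk}$ are the $j$th moments about $r_k$ of $Q_{u,w_k}$ and $Q_{u',w_k'}$. We have
\[
M_{1k}=v_k,\qquad M_{2k}=\delta^2+2uw_k-2r_kw_k+r_k^2 .
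\]
The first moment does not depend on $u$. With (\ref{eq:moments}) and $u,u'\le\delta$, this gives, with absolute constants,
\begin{align*}
\log\Psi_k&=3v_kv_k'+O(\delta^4),\\
\partial_u\log\Psi_k&=9w_kM'_{2k}+O(\delta^5)=9\delta^2v_k+18u'v_kv_k'+O(\delta^2|r_k|+\delta^5),\\
\partial_u\partial_{u'}\log\Psi_k&=18w_kw_k'+O(\delta^4).
\end{align*}

Put $H=\sum_k\log\Psi_k$, and let $\mathbf 1$ be the vector of ones. Recall that $K\delta^4\le\eta$, so that $\delta^2\sum_k|r_k|\le\|r\|$. Recall also that $v$ equals either $g$ or $0$. Summing over $k$,
\begin{align*}
|H-3\ip{v}{v'}|&\le C\eta,\\
|\partial_uH|+|\partial_{u'}H|&\le C\big(1+\|r\|+|\ip{\delta^2\mathbf 1}{g}|+|\ip{\delta^2\mathbf 1}{g'}|+|\ip{g}{g'}|\big),\\
|\partial_u\partial_{u'}H|&\le C\big(1+\|r\|^2+|\ip{r}{g}|+|\ip{r}{g'}|+|\ip{g}{g'}|\big).
\end{align*}
By (\ref{eq:small}), $\ip{\delta^2\mathbf 1}{g}$ and $\ip{r}{g}$ are centered normal with variances at most $1$ and $\|r\|^2$. For $|t|\le6$ and $\eta$ small,
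\[
\esp\,\rme^{t\ip{g}{g'}}=\det(I-t^2\Gamma^2)^{-1/2}\le\rme^{36\eta}.
\]
Since $v$ is symmetric, it follows that $\Psi(0,0)\le\rme^{C\eta}\,\esp\cosh(3\ip{g}{g'})\le5/4$ once $\eta$ is small enough. By the Cauchy--Schwarz inequality it also follows that
\[
|\partial_u\partial_{u'}\Psi|=\big|\esp\big[\rme^H(\partial_u\partial_{u'}H+\partial_uH\,\partial_{u'}H)\big]\big|\le C(1+\|r\|^2).
\]
The expression in braces in Lemma~\ref{lem:chi} is the integral of $\partial_u\partial_{u'}\Psi$ over $[0,h]^2$. This proves (\ref{eq:block}).

\emph{Step 6: conclusion.} There are at most $n/L+1$ blocks. By (\ref{eq:groups}), (\ref{eq:r}) and (\ref{eq:block}), the modified slow records differ by at most
\[
Ch\,(n/L+1)^{1/2}+o(1)\le C\tau_nh\delta^\beta n^{1/2}+o(1).
\]
Adding the bounds from Steps 2 and 3 gives (\ref{eq:goal}).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2023)]{abraham}
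Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. \emph{IEEE Transactions on Information Theory} 69. arXiv:2106.12936.

\bibitem[Adenstedt(1974)]{adenstedt}
Adenstedt, R.~K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Annals of Statistics} 2.

\bibitem[Angrist and Krueger(1995)]{angrist}
Angrist, J.~D. and Krueger, A.~B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{Journal of Business and Economic Statistics} 13.

\bibitem[Cao, Hurvich and Soulier(2012)]{chs}
Cao, W., Hurvich, C. and Soulier, P. (2012). Drift in transaction-level asset price models. arXiv:1211.5372.

\bibitem[Cheridito(2001)]{cheridito}
Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7.

\bibitem[Doss et~al.(2020)]{doss}
Doss, N., Wu, Y., Yang, P. and Zhou, H.~H. (2020). Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.

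\bibitem[Ehrhard(1983)]{ehrhard}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53.

\bibitem[Gassiat and Rousseau(2016)]{gassiat}
Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} 22.

\bibitem[Geary(1942)]{geary}
Geary, R.~C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy, Section A} 47.

\bibitem[Heinrich and Kahn(2018)]{heinrich}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.

\bibitem[Karagulyan and Ndaoud(2024)]{karagulyan}
Karagulyan, V. and Ndaoud, M. (2024). Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446.

\bibitem[Lillo et~al.(2005)]{lillo}
Lillo, F., Mike, S. and Farmer, J.~D. (2005). Theory for long memory in supply and demand. \emph{Physical Review E} 71.

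\bibitem[Nelson(1973)]{nelson}
Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis} 12.

\bibitem[Paouris and Valettas(2018)]{paouris}
Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Annals of Probability} 46. arXiv:1611.01723.

\bibitem[Samarov and Taqqu(1988)]{samarov}
Samarov, A. and Taqqu, M.~S. (1988). On the efficiency of the sample mean in long-memory noise. \emph{Journal of Time Series Analysis} 9.

\bibitem[Wu and Yang(2020)]{wu}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

\bibitem[Zhang and Weinberger(2022)]{zhang}
Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455.

\end{thebibliography}

\end{document}
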